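# Exact minimax constants for the mean and the volatility of nonlinear AR(1)-models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact asymptotic minimax $L_2$ risk for the mean and for the log-volatility of a nonlinear first-order autoregression. Both functions are bounded, and the innovation density is smooth, positive and rapidly decreasing. The function of interest lies in a periodic Sobolev ellipsoid of order $s>1/2$. The other lies in a Hölder ball of any order $\beta>0$ different from the critical values $s,q/2,q/3,\dots$, where $q=s/(2s+1)$. The answer is Pinsker's constant with the Fisher information replaced by a projected information of order $k$, and $k$ increases by one each time $\beta$ falls below a critical value. For explicit innovation laws the constant has infinitely many jumps. For the mean, one estimator attains it without knowing the smoothness or the innovation density. For the log-volatility, the density may be unknown provided the target is centred, and the Gaussian law must be excluded when $k\ge2$.

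*Keywords:* Minimax efficiency; Pinsker constant; Adaptive estimation; Time series; Volatility; Higher-order scores

## 1. Introduction

### 1.1. Motivation

We observe $X_0,\dots,X_n$ from the model
$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\qquad X_0=x_0, \tag{1.1}$$
where the $\varepsilon_t$ are i.i.d. with density $g$, mean 0 and variance 1. Hoffmann (1999) obtained the minimax rates for $m$ and $\sigma^2$, up to logarithms, when the two functions are at least Lipschitz and have different smoothness. In that range, the rate for one function is unaffected by the other. He named the optimal asymptotic constants as the next problem (his Section 3.2, Remark 2).

Exact constants go back to Pinsker (1980) for Gaussian white noise. Efromovich (1996) treated regression with a known conditional density indexed by one unknown function, where the Fisher information determines the constant. Efromovich and Pinsker (1996) treated heteroscedastic regression, with a constant expressed through the error variance. For (1.1) with constant volatility, Grama and Neumann (2006) proved local equivalence to regression for smoothness above $5/2$.

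A separate literature, begun by Hall and Carroll (1989), studies the effect of a rough mean on variance estimation. Minimax rates were found by Wang et al. (2008) for fixed designs and by Shen et al. (2020) for random designs. Aronow and Lopatto (2026) treat a constant variance under rough multivariate designs. These results concern rates, under a least favourable error law.

We find the constants in (1.1) for $L_2$ loss and Sobolev ellipsoids. At this level each function does affect the other. The usual efficient information gives the right answer in one range of smoothness, and below that range there is an infinite sequence of further regimes. To our knowledge this is new for independent observations as well.

### 1.2. Outline

Call $f$ the function to be estimated, of smoothness $s$, and call the other function the nuisance, of smoothness $\beta$. Put $q=s/(2s+1)$. Under the assumptions of Section 2, the minimax squared risk is asymptotic to $C_*(V/n)^{2q}$, where $C_*$ is Pinsker's constant and $V$ is inversely proportional to a number $I_k$, provided $I_k>0$. Here $I_k$ is the variance of the score for $f$ after the first $k$ normalized derivatives of the likelihood in the nuisance have been projected out:

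| smoothness of the nuisance | information |
|---|---|
| $\beta>s$ | $I_0$, as if the nuisance were known |
| $q/2<\beta<s$ | $I_1$, the usual efficient information |
| $q/(k+1)<\beta<q/k,\quad k\ge2$ | $I_k$ |

The reason is as follows. The nuisance can vary by about $n^{-\beta}$ between neighbouring observations, so the innovations appear to follow a mixture of translates or dilates of $g$. The $j$th moment of the mixing law can be of order $n^{-j\beta}$ and can depend on $x$. It conceals part of a perturbation of $f$ of size $n^{-q}$ when $j\beta<q$.

Higher-order scores are due to Bhattacharyya (1946). Projecting them out is a known way to reduce bias; see Waterman and Lindsay (1996) and Bonhomme et al. (2024). Mackey et al. (2018) found a Gaussian obstruction to higher-order orthogonality in a partially linear model. We show that the variance lost by this projection is unavoidable, and we identify the order that is needed.

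The lower bound combines a rapidly oscillating prior, as in Wang et al. (2008), with the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). An integration by parts handles the dependence in the resulting mixture. The upper bound uses Taylor expansions with independent pilot estimates, an idea found in Koltchinskii and Li (2023) and related to Robins et al. (2008).

### 1.3. Contents

Section 2 states the assumptions and defines $I_k$. Section 3 constructs the estimators. Section 4 contains the results and Section 5 the proofs.

## 2. Assumptions

Let $D=[0,1]$ and $\tau=\log\sigma$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(D)$. Let $\varphi_1=1$, $\varphi_{2j}=\sqrt2\cos 2\pi jx$ and $\varphi_{2j+1}=\sqrt2\sin2\pi jx$ on $D$, extended by zero, and put $\lambda_l=2\lfloor l/2\rfloor$. For $f=\sum\theta_l\varphi_l$, define
$$|f|_s^2=\sum_l(\pi\lambda_l)^{2s}\theta_l^2,\qquad W=\{f:|\theta_1|\le M,\ |f|_s^2\le Q\},$$
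where $M,Q>0$. Write $\partial\psi=\psi'$ and $\Lambda\psi(y)=y\psi'(y)$. We treat two problems together.

| problem | target $f$ | nuisance $\nu$ | $\omega$ | $A$ | $B$ |
|---|---|---|---|---|---|
| (M) | $m$ | $\tau$ | $\sigma$ | $\partial$ | $\Lambda$ |
| (V) | $\tau-\int_D\tau$ | $m$ | $1$ | $\Lambda$ | $\partial$ |

**A1.** *Local assumptions.* On $D$, we have $m\in W$ in (M) and $\tau\in W$ in (V), with $s>1/2$. The nuisance satisfies $\|\nu\|_{C^\beta(D)}\le M$, with $\beta>0$.

**A2.** *Global assumptions.* Outside $D$, the functions $m$ and $\tau$ are measurable and bounded by $M$.

**A3.** *Innovations.* The density $g$ belongs to a class $\mathcal G$ of positive $C^\infty$ densities with mean 0 and variance 1. The class is closed under pointwise convergence, and there are constants $C_j$ such that all its members satisfy
$$g(y)\le C_j(1+|y|)^{-j},\qquad|(\log g)^{(j)}(y)|\le C_j(1+|y|)^{C_j},\qquad j\ge1.$$

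Let $\Sigma$ be the set of pairs $(m,\tau)$ satisfying A1 and A2.

**Remarks.**

1. A known density corresponds to $\mathcal G=\{g\}$. After standardization, A3 covers logistic and skew-normal laws, finite Gaussian mixtures, and densities $e^{-U}$ with $U$ a polynomial.
2. The members of $\mathcal G$ are uniformly bounded below on compact sets, and their derivatives decrease rapidly. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact for locally uniform convergence of all derivatives.

Let $A^*,B^*$ be the formal adjoints for Lebesgue measure, and set $S=A^*g/g$ and $S_j=(B^*)^jg/g$. These functions are centred and grow at most polynomially. For smooth $\psi$ with derivatives of polynomial growth,
$$E[\psi S]=E[A\psi],\qquad E[\psi S_j]=E[B^j\psi]. \tag{2.1}$$
Here and below, $E\chi$ means $\int\chi g$ when $\chi$ is a function of the innovation.

**Definition 1.** The information of order $k\ge0$ is
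$$I_k=\min_{a_1,\dots,a_k}E\Big(S+\sum_{j=1}^ka_jS_j\Big)^2 .$$
We write $S^*=S+\sum_ja_jS_j$ for the minimizing function. The values $\beta=s$ and $\beta=q/j$, $j\ge2$, are called *critical*. For non-critical $\beta$, the *order* of the problem is
$$k=0\quad\text{if }\beta>s,\qquad k=\max(1,\lfloor q/\beta\rfloor)\quad\text{if }\beta<s.$$

The positive constants $c,C$ may change from line to line and are uniform over $\Sigma\times\mathcal G$.

**Lemma 1.** *The transition density is bounded. The chain has a unique stationary density $\mu$, whose derivatives of every order are uniformly bounded, and $\mu\ge c$ on $D$. From any starting point, the law of $X_t$ is within $(1-c)^t$ of $\mu$ in total variation.*

*If $g$ is fixed, $(m,\tau)\to(m_0,\tau_0)$ uniformly and $t\to\infty$, then both $\mu$ and the density of $X_t$ converge uniformly to the stationary density $\mu_0$ of the limit.*

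**Proof.** The functions $m,\tau$ are uniformly bounded, because $s>1/2$. The transition density $p(y|x)=\sigma(x)^{-1}g((y-m(x))/\sigma(x))$ therefore has bounded derivatives in $y$ and is bounded below on $\mathbb R\times D$. This is Doeblin's condition. Together with $\mu(y)=\int p(y|x)\mu(x)dx$, it gives the first assertions.

If the coefficients differ by at most $\epsilon$, the transition densities differ by $O(\epsilon)$ in both $L_1(dy)$ and $L_\infty(dy)$, uniformly in $x$. Doeblin's contraction bounds the total variation distance from the law of $X_t$ to $\mu_0$ by $(1-c)^t+C\epsilon$. One more transition turns this into a uniform bound on densities. □

Finally, put $\delta=n^{-q}$ and
$$V=\frac1{I_k}\int_D\frac{\omega^2}{\mu},\qquad C_*=\{Q(2s+1)\}^{1/(2s+1)}\Big(\frac{s}{\pi(s+1)}\Big)^{2q}.$$
Pinsker's cut-off $N(V)$ is defined by the first identity below, which implies the second:
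$$\frac{Q}{(\pi N)^{2s}}=\frac{VN}{n}\,\frac{s}{(s+1)(2s+1)},\qquad \frac{VN}{n}\,\frac{s}{s+1}=C_*\Big(\frac Vn\Big)^{2q}. \tag{2.2}$$

## 3. The estimating procedure

### 3.1. General setting

In (V), move the factor $\exp\int_D\tau$ from $\sigma$ to the innovations, so that $\tau=f$ on $D$. The innovations keep mean zero, their densities still range over a compact class, and $I_k$ and $V$ do not change. Let $\Pi$ be the $L_2$ projection on $W$ in (M), and on $W\cap\{\theta_1=0\}$ in (V).

Cut the trajectory into a fixed number of short blocks of length $\lfloor n/\log n\rfloor$, followed by one long block of length $n(1-o(1))$. Leave gaps of length $\lceil\log^2n\rceil$ between blocks. The symbol $\mathrm{Av}$ denotes an average over the pairs $(X,Y)=(X_t,X_{t+1})$ of a block. Each stage below uses a new block. If a formula is undefined, the estimator is set to zero.

Let $K_h$ be the projection of $L_2(D)$ on piecewise polynomials of degree $\lceil s+\beta+1\rceil$ and mesh $h$, with $1/h$ rounded to an integer. Its kernel $K_h(x,x')$ is extended by zero outside $D^2$. Estimate $\mu$ by
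$$\hat\mu(x)=\mathrm{Av}\,K_h(x,X),\qquad h=n^{-1/(2s+3)}.$$
For a response $Z=Z(X,Y)$ and any mesh $h$, write
$$\mathcal R_h[Z](x)=\mathrm{Av}\,[K_h(x,X)Z/\hat\mu(X)].$$

Put $N_0=n^{1/(4s+2)}$ and $N_1=n^{1/(2s+1)}\log n$. The first pilot estimator is
$$\tilde f=\Pi\sum_{l\le N_1}\check\theta_l\varphi_l,\qquad\check\theta_l=\mathrm{Av}\,[\varphi_l(X)Y/\hat\mu(X)]\qquad\text{in (M)},$$
$$\tilde f=\Pi\Big[\tfrac12\log\big(\mathcal R_h[Y^2]-\mathcal R_h[Y]^2\big)\Big],\qquad h=n^{-1/2}\qquad\text{in (V)}.$$

Fix an increasing sequence of finite-dimensional subspaces of $C_c^\infty(\mathbb R)$ whose union is uniformly dense in $C_0(\mathbb R)$. Let $\mathcal V$ be one of them.

### 3.2. Algorithm

From now on take
$$h=n^{-1/(2\beta+1)}\quad\text{if }k=0,\qquad h=n^{-\frac12\left(1+\frac{q}{(k+1)\beta}\right)}\quad\text{if }k\ge1.$$
By the definition of $k$,
$$h^{(k+1)\beta}\le n^{-c}\delta,\qquad nh\ge n^c,\qquad\text{and}\quad(nh)^{-1/2}\le n^{-c}\delta\ \text{ if }k=0. \tag{3.1}$$
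Choose a fixed $J\ge1$ with $(nh)^{-(J+1)/2}\le n^{-1}$. One *step*, starting from a pilot $\tilde f$, has three parts.

*(a) Corrected residuals.* Set
$$\eta=\sigma^2,\quad Z=(Y-\tilde f(X))^2,\quad R(x,y,v)=\frac{y-\tilde f(x)}{\sqrt v}\qquad\text{in (M)},$$
$$\eta=m,\quad Z=Y,\quad R(x,y,v)=(y-v)e^{-\tilde f(x)}\qquad\text{in (V)}.$$
Compute $\mathcal R_h[Z]$ on $J+1$ blocks, obtaining estimates $\eta_0,\dots,\eta_J$ of $\eta$. For $\chi\in C_c^\infty$, define
$$\Psi_\chi(x,y)=\sum_{j=0}^J\frac1{j!}\,\partial_v^j\big[\chi(R(x,y,v))\big]_{v=\eta_0(x)}\prod_{i=1}^j(\eta_i-\eta_0)(x). \tag{3.2}$$

*(b) Choice of the score.* On one new block, form the linear functional
$$\hat E\chi=\mathrm{Av}\,[1_D(X)\Psi_\chi(X,Y)/\hat\mu(X)].$$
Let $\hat\psi$ minimize $\hat E(\psi^2)$ over $\psi\in\mathcal V$, subject to
$$\hat E(A\psi)=1,\qquad\hat E(B^j\psi)=0,\quad0\le j\le k. \tag{3.3}$$

*(c) Update.* Let $\hat\omega=\sqrt{\eta_0}$ in (M) and $\hat\omega=1$ in (V). On one new block, compute
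$$\hat\theta_l=\langle\tilde f,\varphi_l\rangle+\mathrm{Av}\Big[\frac{\varphi_l\hat\omega}{\hat\mu}(X)\,\Psi_{\hat\psi}(X,Y)\Big],\qquad l\le N_1. \tag{3.4}$$
In (M), replace $\hat\theta_l$ by $\check\theta_l$ for $l\le N_0$. In (V), replace $\hat\theta_1$ by 0.

**Definition 2.** Perform a fixed number of steps on short blocks, each time taking $\Pi\sum_{l\le N_1}\hat\theta_l\varphi_l$ as the next pilot. Then perform a last step, with (3.4) computed on the long block, and set
$$\hat f_n=\Pi\sum_{l\le N_1}\big(1-(\lambda_l/N(\hat V))^s\big)_+\,\hat\theta_l\varphi_l,\qquad\hat V=\hat E(\hat\psi^2)\int_D\frac{\hat\omega^2}{\hat\mu}.$$

In (M) the last step alone suffices. In (V) the earlier steps are needed because a rough mean makes the first pilot slow.

## 4. Results

Throughout this section, A1–A3 hold and $\beta$ is non-critical.

### 4.1. Lower bounds

**Theorem 1.** *Fix $g\in\mathcal G$. Let $(m_0,\tau_0)\in\Sigma$ satisfy $\|\nu_0\|_{C^\beta(D)}<M$, with $m_0=0$ on $D$ in (M) and $\tau_0=0$ on $D$ in (V). Let $V_0$ be the value of $V$ at this point, with $V_0=\infty$ if $I_k=0$. For every sup-norm neighbourhood $\mathcal U$ of $(m_0,\tau_0)$,*
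$$\liminf_{n\to\infty}\ n^{2q}\inf_{\hat f}\sup_{\Sigma\cap\mathcal U}E\|\hat f-f\|^2\ \ge\ C_*V_0^{2q}.$$
*The estimators may use $g$. In (V), the bound also holds for the uncentred target $\tau$.*

### 4.2. Upper bounds

**Definition 3.** The normalized risk of an estimator is
$$R_n(\hat f)=\sup_{\Sigma\times\mathcal G}\,(n/V)^{2q}\,E\|\hat f-f\|^2 .$$

**Theorem 2.** *In problem (V) with $k\ge2$, assume that $\mathcal G$ does not contain the Gaussian density. For every $\epsilon>0$, the estimator of Definition 2, with $\mathcal V$ and the number of steps large enough, satisfies $\limsup_nR_n(\hat f_n)\le(1+\epsilon)C_*$. Consequently, in both problems,*
$$\lim_{n\to\infty}\ \inf_{\hat f}R_n(\hat f)=C_* .$$
*If $\mathcal G=\{g\}$, this limit also holds in (V) for the uncentred target $\tau$.*

For the mean, no parameter of the class has to be known.

**Theorem 3.** *There is a single sequence of estimators $\hat m_n^*$ such that, in problem (M), $R_n(\hat m^*_n)\to C_*$ for all $s>1/2$, all $Q,M>0$, all non-critical $\beta>0$ and all classes $\mathcal G$ satisfying A3.*

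### 4.3. The sequence of constants

**Proposition 1.**

(i) *In (M), $I_k\ge1$ for all $k$. If $g$ is symmetric, then $I_k=I_0$ for all $k$. If $g=e^{-U}$ with $U$ a polynomial that is not even, then $(I_k)$ takes infinitely many values.*

(ii) *In (V), the Gaussian law has $I_0=I_1=2$ and $I_k=0$ for $k\ge2$. Every other law satisfying A3 has $I_k>0$ for all $k$.*

(iii) *In (V), the logistic law has*
$$I_k=\sum_{j>k,\ j\text{ even}}\frac{4(2j+1)}{(j-1)^2(j+2)^2}.$$

**Remarks.**

1. The roughness of the volatility never changes the rate for the mean. Under symmetric innovations it does not change the constant either. Under skewed innovations it can change the constant infinitely often.
2. For logistic innovations in (V), $I_1\approx1.430$, $I_2\approx0.180$ and $I_4\approx0.069$. When $s=2$, the minimax risk is multiplied by more than five as the smoothness of the mean falls below $1/5$.
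3. We do not determine the constant at the critical values of $\beta$. When $g$ is unknown, we make no claim about estimating the level $\int_D\tau$.

## 5. Proofs

### 5.1. Proof of Theorem 1

#### 5.1.1. The prior on the target

Fix $\epsilon\in(0,1/2)$ and an integer $L\ge3$. Constants in this section may depend on both. Put
$$v=\frac{\omega_0^2}{(I_k+\epsilon)\mu_0},\qquad V_\epsilon=\int_Dv,\qquad N=N(V_\epsilon).$$
The function $v$ is continuous and positive on $D$, and $N/n\asymp N^{-2s}\asymp\delta^2$.

By Coifman and Meyer (1991), there is a $C^\infty$ function $w$ supported in $[-1/2,3/2]$ such that the functions
$$e_i(x)=\sqrt{2L}\,w(Lx-p)\cos\big(\pi(j+\tfrac12)(Lx-p)\big),\qquad i=(p,j),\quad p\in\mathbb Z,\ j\ge0,$$
are orthonormal. Keep the indices with $1\le p\le L-2$ and $\epsilon N\le Lj\le(1-\epsilon)N$. Then $e_i$ is supported in $D_p=[(p-\frac12)/L,(p+\frac32)/L]\subset(0,1)$. Set
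$$v_p=\min_{D_p}v,\qquad t_i^2=(1-\epsilon)\frac{v_p}{n}\Big\{\Big(\frac N{Lj}\Big)^s-1\Big\}.$$

Let the $U_i$ be i.i.d. with a symmetric, compactly supported $C^1$ density of variance 1 and Fisher information at most $1+\epsilon$. On $D$, take the function of interest to be
$$f=\sum_i\vartheta_ie_i,\qquad\vartheta_i=t_iU_i.$$
Outside $D$, keep $(m_0,\tau_0)$. Repeated integration by parts shows that $\int f$ is smaller than any power of $n$, so the centring in (V) has no effect. Also $\|f\|_\infty\le CN/\sqrt n\to0$ for every value of $\vartheta$.

We claim that the event
$$\Omega=\big\{|f|_s^2\le Q,\quad\|f^{(r)}\|_\infty\le N^r\delta\log n\ \text{ for }0\le r\le\lceil\beta\rceil\big\}$$
has probability tending to one.

The Fourier transform of $w$ decreases rapidly, so $|e_i|_s=(\pi Lj)^s(1+o(1))$. Since $L^{-1}\sum_pv_p\le V_\epsilon$, (2.2) gives $E|f|_s^2\le(1-\epsilon+o(1))Q$.

Leibniz's rule gives $\|f^{(r)}\|\le CN^r|\vartheta|_{\ell_2}$ for integers $r$, hence $|f|_s\le CN^s|\vartheta|_{\ell_2}$ by interpolation. Thus $|f|_s^2$ is a quadratic form in $O(N)$ variables $U_i$ with operator norm $O(1/N)$. Its variance is $O(1/N)$.

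The sup-norm bounds follow from Hoeffding's inequality on a grid of polynomial size. This proves the claim.

#### 5.1.2. The prior on the nuisance

**Lemma 2.** *There is a conditional law of $\nu$ given $\vartheta$ with the following properties.*

(a) *$\|\nu-\nu_0\|_\infty\to0$ uniformly, and $\|\nu-\nu_0\|_{C^\beta(D)}\to0$ uniformly on $\Omega$.*

(b) *Let $\mathcal I_i(\vartheta)$ be the Fisher information of the trajectory for $\vartheta_i$, after $\nu$ has been integrated out. For large $n$ and all $i=(p,j)$, we have $E\,\mathcal I_i(\vartheta)\le n/v_p$.*

**Proof.** Regard the transition density $p$ as a function of the values of $f$ and $\nu$ at the current state. In (M), $\partial_fp/p=S/\sigma$ and $\partial_\nu^jp/p=S_j$. In (V), $\partial_fp/p=S$ and $\partial^j_\nu p/p=\sigma^{-j}S_j$, with $\sigma\to1$ on $D$. Given (a), in both cases
$$\frac{\partial_fp}{p}=(1+o(1))\frac{S(\varepsilon_{t+1})}{\omega_0(X_t)},\qquad\frac{\partial_\nu^jp}{p}=(1+o(1))S_j(\varepsilon_{t+1}), \tag{5.1}$$
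uniformly for $X_t\in D$.

*The cases $k=0,1$.* Take $\nu=\nu_0$ if $k=0$, and $\nu=\nu_0+a_1f/\omega_0$ if $k=1$. In the latter case $\beta<s$, and on $\Omega$ we have $\|f\|_{C^\beta}\le CN^{\beta-s}\log n\to0$. This proves (a).

The score for $\vartheta_i$ is a martingale. Its increments are $(e_i/\omega_0)(X_t)S^*(\varepsilon_{t+1})$, up to $o(1)$ in $L_2$. By Lemma 1,
$$n^{-1}\mathcal I_i=I_k\int e_i^2\mu_0/\omega_0^2+o(1). \tag{5.2}$$
For large $n$ this is at most $\int e_i^2/v\le1/v_p$.

*The case $k\ge2$: construction.* Now $k\beta<q$. Divide $D$ into cells $\Delta=[x_\Delta,x_\Delta+\ell)$, and put
$$\ell=1/\lceil n\log n\rceil,\qquad\rho=\ell^\beta/\log n.$$
Choose a smooth function $0\le b\le1$ supported in $(0,1)$, and a smooth probability density $\kappa\le1$ supported in $(-1,1)$. With $b_\Delta(x)=b((x-x_\Delta)/\ell)$, set
$$\nu=\nu_0+\rho\sum_\Delta Z_\Delta b_\Delta .$$
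Given $\vartheta$, the $Z_\Delta$ are independent, with densities on $[-1,1]$
$$\pi_\Delta(z)=\frac12+\frac{T(f(x_\Delta))}{\omega_0(x_\Delta)}\sum_{j=1}^ka_j(-\rho)^{-j}\kappa^{(j)}(z).$$
Here $T$ is smooth, $T(u)=u$ for $|u|\le\delta\log n$, $|T|\le2\delta\log n$ and $|T'|\le1$.

Each $\pi_\Delta$ integrates to one. Since $\rho^{-k}\delta\log n\to0$, it converges uniformly to $1/2$ and is therefore positive. Finally $\beta<1$ and $\|\nu-\nu_0\|_{C^\beta}\le C/\log n$, which gives (a).

*The score of the mixture.* Let $F_{\Delta,t}(\zeta)$ be the product of the densities of the transitions $X_u\to X_{u+1}$ with $u<t$ and $X_u\in\Delta$, computed with nuisance $\nu_0+\zeta b_\Delta$. Up to a factor free of $\vartheta$, the likelihood of the mixture is
$$\prod_\Delta\int F_{\Delta,n}(\rho z)\pi_\Delta(z)\,dz.$$
Integration by parts gives
$$\int F_{\Delta,n}(\rho z)(-\rho)^{-j}\kappa^{(j)}(z)\,dz=\int F^{(j)}_{\Delta,n}(\rho z)\kappa(z)\,dz.$$
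Put $Y_{\Delta,j}(t)=(F_{\Delta,t}^{(j)}/F_{\Delta,t})(\rho Z_\Delta)$ and $G_\Delta=(\kappa/\pi_\Delta)(Z_\Delta)$. It follows that the score for $\vartheta_i$ is the conditional expectation, given the trajectory, of
$$\mathcal S=\sum_{t<n}e_i(X_t)\frac{\partial_fp}{p}+\sum_\Delta T'(f(x_\Delta))\frac{e_i}{\omega_0}(x_\Delta)\,G_\Delta\sum_{j=1}^ka_jY_{\Delta,j}(n).$$
By Jensen's inequality, $\mathcal I_i(\vartheta)\le E(\mathcal S^2|\vartheta)$.

*Repeated visits to a cell.* Condition on $\vartheta$ and all the $Z_\Delta$, so that $X$ is a Markov chain. We have $Y_{\Delta,0}=1$, and $Y_{\Delta,j}(0)=0$ for $j\ge1$. By Leibniz's rule,
$$Y_{\Delta,j}(t+1)-Y_{\Delta,j}(t)=1_{X_t\in\Delta}\sum_{r=1}^j\binom jrY_{\Delta,j-r}(t)\,b_\Delta(X_t)^r\,\frac{\partial_\nu^rp}{p}. \tag{5.3}$$
These are square-integrable martingale increments. Hence $\mathcal S$ is the final value of a martingale.

Let $H_\Delta(t)=\sum_{j=1}^kY_{\Delta,j}(t)^2$, and put
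$$y_t=\sum_\Delta EH_\Delta(t),\qquad z_t=\sum_\Delta E[1_{X_t\in\Delta}H_\Delta(t)].$$
By (5.3), $y_t\le y_{t+1}\le y_t+C(1+z_t)$.

When $X_t\in\Delta$, the innovation $\varepsilon_t$ is bounded, so $H_\Delta(t)\le C\{H_\Delta(t-1)+1_{X_{t-1}\in\Delta}\}$. The conditional probability of $X_t\in\Delta$ given the past is at most $C\ell$. Therefore $z_t\le C\ell(y_{t-1}+1)$.

Together these bounds give $y_n\le Cn+Cn\ell y_n$. Since $n\ell\to0$, we obtain $y_n\le Cn$ and $\max_{t\le n}z_t\le Cn\ell\to0$. So the terms with $r<j$ in (5.3) contribute $o(1)$, in $L_2$, to each increment of $\mathcal S$. In particular $E(\mathcal S^2|\vartheta)\le Cn$ for every $\vartheta$.

*The main term.* On $\Omega$ we have $T'(f(x_\Delta))=1$. The function $e_i/\omega_0$ varies by $o(1)$ on a cell. By (5.1), when $X_t\in\Delta$ the increment of $\mathcal S$ is
$$\frac{e_i}{\omega_0}(X_t)\Big[S^*(\varepsilon_{t+1})+\sum_{j=1}^ka_j\big(G_\Delta b_\Delta(X_t)^j-1\big)S_j(\varepsilon_{t+1})\Big],$$
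up to $o(1)$ in $L_2$.

For $t\ge1$, the density of $X_t$ given all the $Z_\Delta$ is bounded. The second term therefore has second moment at most
$$C\int_{-1}^1(2\kappa-1)^2+C\int_0^1(1-b)^2+o(1),$$
where $C$ does not depend on $\kappa$ or $b$. We can make this as small as we wish. The first term gives the right side of (5.2), and $\Omega^c$ contributes $o(n)$ to $E\mathcal S^2$. The margin $\epsilon$ in the definition of $v$ now yields (b). □

#### 5.1.3. Conclusion

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a real parameter below by the reciprocal of the sum of the mean Fisher information and the information of the prior. It applies because the likelihood is smooth and positive, the score is centred, and the prior density vanishes at its endpoints.

Apply it to each $\vartheta_i$ given the other coordinates, and use Jensen's inequality. For any estimators $\hat\vartheta_i$,
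$$\sum_iE(\hat\vartheta_i-\vartheta_i)^2\ge\sum_i\Big(\frac n{v_p}+\frac{1+\epsilon}{t_i^2}\Big)^{-1}\ge\frac{1-\epsilon}{1+\epsilon}\Big(\frac1L\sum_pv_p\Big)\frac Nn\Big(\int_\epsilon^{1-\epsilon}(1-x^s)\,dx+o(1)\Big).$$

Given $\hat f$, take $\hat\vartheta_i=\langle\hat f,e_i\rangle$, clipped to the smallest interval containing the support of $\vartheta_i$. The loss $\sum_i(\hat\vartheta_i-\vartheta_i)^2$ is then bounded both by $\|\hat f-f\|^2$ and by $C\delta^2$. So $\Omega^c$ contributes $o(\delta^2)$. On $\Omega$, the parameter lies in $\Sigma\cap\mathcal U$ for large $n$.

Multiply by $n^{2q}$, and let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$. Since $V_\epsilon\to V_0$, (2.2) gives the theorem. □

### 5.2. Proof of Theorem 2

We use Proposition 1, whose proof in Section 5.4 is independent of this one. It shows that $I_k>0$ on $\mathcal G$.

An event is *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the parameters. Write $U\prec u$, or $U=O_\prec(u)$, if $\{|U|\le n^\epsilon u\}$ is overwhelming for every $\epsilon>0$. Such bounds hold simultaneously over polynomially many indices.

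By Lemma 1, replacing the blocks by independent stationary ones changes the law by less than any power of $n$. The loss is bounded, so we make this replacement.

#### 5.2.1. Preliminary bounds

**Lemma 3.** *Let $\Phi$ be independent of a block, with $|\Phi(x,y)|\le a(x)(1+y^2)$ and $a=0$ outside $D$. Then $\mathrm{Av}\,\Phi$ differs from its conditional mean by $O_\prec(n^{-1/2}\|a\|+n^{-1}\|a\|_\infty)$.*

**Proof.** Split the times into residue classes modulo $\lceil\log^2n\rceil$. By Lemma 1, the pairs in one class are i.i.d., up to a total variation error smaller than any power of $n$. For i.i.d. pairs, Rosenthal's inequality bounds every $L_r$ norm of the centred sum by $C_r(\sqrt n\|a\|+\|a\|_\infty)$. Apply Markov's inequality and add the classes. □

The operator $K_h$ is bounded on $L_2$ and $L_\infty$, uniformly in $h$. It approximates $C^\gamma$ functions to order $h^\gamma$ for $\gamma\le s+\beta+1$. Lemma 3, applied to the local polynomial coefficients, gives
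$$\|\hat\mu-\mu\|_\infty\prec n^{-(s+1)/(2s+3)}\le n^{-c}\delta\qquad\text{on }D. \tag{5.4}$$

In (M), $\check\theta_l=\langle\varphi_l,m\mu/\hat\mu\rangle+O_\prec(n^{-1/2})$. Hence the first pilot satisfies
$$\|\tilde f-f\|\prec\delta,\qquad\Big(\sum_{l\le N_0}(\check\theta_l-\theta_l)^2\Big)^{1/2}\prec n^{-c}\delta. \tag{5.5}$$
In (V), both conditional moments are Hölder of some positive order on $D$, so the first pilot satisfies $\|\tilde f-f\|\prec n^{-c}$.

Now consider one step. Put $d=f-\tilde f$, and suppose that
$$\|d\|\prec r,\qquad\delta\le r\le n^{-c_0},$$
where $r$ is deterministic and $c_0>0$. Since $f,\tilde f\in W$, splitting the Fourier series gives $\|d\|_\infty\le C\|d\|^{1-1/(2s)}\prec n^{-c}$.

Each exponent $c$ below is a minimum of finitely many positive quantities that depend only on $(s,\beta,c_0)$, continuously at non-critical values.

#### 5.2.2. The corrected residuals

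Let $\gamma_u$ be the flow generated by $B$: thus $\gamma_uy=e^uy$ in (M) and $\gamma_uy=y+u$ in (V). Define the deterministic functions
$$u=\log(\sigma/\sqrt{K_h\eta}),\quad\varpi=-1/(2\sigma^2)\qquad\text{in (M)},$$
$$u=(m-K_h\eta)/\sigma,\quad\varpi=-1/\sigma\qquad\text{in (V)}.$$
Then $\|u\|_\infty\le Ch^\beta$. Let $\bar\eta$ be the common mean of the $\eta_i$ given $(\hat\mu,\tilde f)$, and put $\bar\Psi_\chi(x)=\int\Psi_\chi(x,y)p(y|x)\,dy$.

**Lemma 4.** *Uniformly for $\chi$ in a bounded subset of a finite-dimensional subspace of $C_c^\infty$,*
$$\sup_{x\in D,\,y}\big|\Psi_\chi(x,y)-\chi\big((y-m(x))/\sigma(x)\big)\big|\prec n^{-c}, \tag{5.6}$$
$$\bar\Psi_\chi=E\chi(\gamma_u\varepsilon)+\frac d\omega\,E[A\chi]+E[B\chi]\,\varpi(\eta_1-\bar\eta)+R_\chi+F_\chi, \tag{5.7}$$
*where $\|R_\chi\|\prec n^{-c}r$. Moreover, for any weight $a$ determined by $(\hat\mu,\tilde f,\eta_0)$ with $\|a\|_\infty\prec1$,*
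$$\langle a,\varpi(\eta_1-\bar\eta)\rangle\prec n^{-1/2},\qquad\langle a,F_\chi\rangle\prec n^{-1/2-c}. \tag{5.8}$$

**Proof.** All terms will be linear in $\chi$, so we may fix $\chi$. The conditional mean of $Z$ is $\eta+d^2$ in (M) and $\eta$ in (V). By (5.4) and Lemma 3,
$$\|\bar\eta-K_h\eta\|\prec n^{-c}r,\qquad\|\bar\eta-K_h\eta\|_\infty\prec n^{-c},\qquad\|\eta_i-\bar\eta\|_\infty\prec(nh)^{-1/2}. \tag{5.9}$$
Because $\chi$ has compact support, the derivatives of $\chi(R)$ in $v$ and in $\tilde f(x)$ are bounded uniformly in $y$, for $v$ near $\eta(x)$. This proves (5.6).

Let $G(x,v)=\int\chi(R(x,y,v))p(y|x)\,dy$. Then $\bar\Psi_\chi$ is given by (3.2) with $G$ in place of $\chi(R)$. Replacing $\eta_1,\dots,\eta_J$ by $\bar\eta$ produces the Taylor polynomial of $G(x,\cdot)$ at $\eta_0$, evaluated at $\bar\eta$. By the choice of $J$, this equals $G(x,\bar\eta)+O_\prec(n^{-1})$. By (5.9), it differs from $G(x,K_h\eta)$ by $O_\prec(n^{-c}r)$ in $L_2$.

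Now $G(x,K_h\eta)$ equals $E\chi(e^u(\varepsilon+d/\sigma))$ in (M) and $E\chi(e^d(\varepsilon+u))$ in (V). In both cases it is
$$E\chi(\gamma_u\varepsilon)+\frac d\omega E[A\chi]+O\big(|d|(|d|+|u|)\big).$$
Collect all these errors in $R_\chi$.

It remains to treat the effect of replacing the $\eta_i$ by $\bar\eta$. Telescoping the products, this effect is $\sum_{i=1}^JH_i(\eta_i-\bar\eta)$, where
$$H_i=\sum_{j=i}^J\frac{\partial_v^jG(\cdot,\eta_0)}{j!}\,(\bar\eta-\eta_0)^{j-i}\prod_{1\le i'<i}(\eta_{i'}-\eta_0).$$
The function $H_i$ is independent of the block that defines $\eta_i$. By (5.9), uniformly on $D$,
$$H_1=E[B\chi]\,\varpi+O_\prec(n^{-c}),\qquad H_i\prec n^{-c}\quad(i\ge2).$$
Let $F_\chi$ be the sum with the term $E[B\chi]\varpi(\eta_1-\bar\eta)$ removed.

For any $H$ independent of block $i$, the quantity $\langle H,\eta_i-\bar\eta\rangle$ is the centred average of $(K_hH)(X)Z/\hat\mu(X)$. By Lemma 3 it is $O_\prec(n^{-1/2}\|H\|_\infty)$. This proves (5.8). □

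#### 5.2.3. The estimated score

The functions $1,S_1,\dots,S_k$ are linearly independent. Indeed, a linear relation would give a polynomial $P$ with $E[P(B)\psi]=0$ for all $\psi$ allowed in (2.1). Testing with $\psi=y^{2j}$, $j\ge0$, in (M), and with $\psi=e^{ity}$ for small $t$ in (V), shows that $P=0$.

Since $I_k>0$, the family remains independent when $S$ is added. Its Gram matrix is continuous in $g$ by dominated convergence. Hence $I_k$ is continuous, and $c\le V\le C$.

By (2.1), the minimum of $E\psi^2$ over $L_2(g)$ under the population version of (3.3) is $1/I_k$, attained at $S^*/I_k$. The union of the spaces $\mathcal V$ is dense in $L_2(g)$. For a given $g$ and large $\mathcal V$, the constraints therefore have full rank on $\mathcal V$, and the minimizer $\psi_g\in\mathcal V$ satisfies
$$1/I_k\le E\psi_g^2<(1+\epsilon)/I_k. \tag{5.10}$$
Both properties persist in a neighbourhood of $g$ and under enlargement of $\mathcal V$. By compactness, one space $\mathcal V$ works for all $g$. Fix it.

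Lemmas 3 and 4, with (5.4), give
$$\hat E\chi=\int_DE\chi(\gamma_{u(x)}\varepsilon)\,dx+O_\prec(r)=E\chi+O_\prec(n^{-c}). \tag{5.11}$$
The finite-dimensional minimization is uniformly non-degenerate. Consequently
$$\hat\psi=\psi_g+O_\prec(n^{-c}),\qquad\hat V=V'+O_\prec(n^{-c}),\qquad V':=E\psi_g^2\int_D\frac{\omega^2}{\mu}.$$

We need a sharper bound on $\alpha_j=\int(B^j\hat\psi)g$. Apply the first equality in (5.11) to $\chi=B^j\hat\psi$, use (3.3), and expand in $u$. For $0\le j\le k$,
$$\sum_{i=0}^{k-j}\frac{\alpha_{j+i}}{i!}\int_Du^i\ \prec\ r+h^{(k+1-j)\beta}.$$
Downward induction on $j$ gives $\alpha_j\prec r+h^{(k+1-j)\beta}$. Expanding once more and using (3.1),
$$\sup_{x\in D}\big|E\hat\psi(\gamma_{u(x)}\varepsilon)-\alpha_0\big|\prec rh^\beta+h^{(k+1)\beta}\prec n^{-c}r. \tag{5.12}$$
Also $\alpha_0\prec r$, and $\alpha_1\prec n^{-c}$ if $k\ge1$.

#### 5.2.4. The effect of one step

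**Lemma 5.** *Let $n'$ be the length of the block used in (3.4). The step produces*
$$\hat\theta_l=\theta_l+\xi_l+b_l,\qquad\xi_l\prec n^{-1/2},\qquad\Big(\sum_{l\le N_1}b_l^2\Big)^{1/2}\prec n^{-c}r.$$
*On an overwhelming event determined by the earlier blocks, $\xi_l$ has conditional mean zero and conditional variance at most*
$$\frac{1+o(1)}{n'}\,E\psi_g^2\int_D\frac{\varphi_l^2\omega^2}{\mu}. \tag{5.13}$$

**Proof.** In (3.4), write $\Psi_{\hat\psi}=(\Psi_{\hat\psi}-\bar\Psi_{\hat\psi})+\bar\Psi_{\hat\psi}$. The first part gives an average of martingale differences, which we call $\xi_l$. Lemma 3 and (5.6) give its stated properties.

By (5.6), $\|\bar\Psi_{\hat\psi}\|_\infty\prec n^{-c}$. By Lemma 3, the second part therefore contributes
$$\langle\varphi_l\hat\omega\mu/\hat\mu,\bar\Psi_{\hat\psi}\rangle+O_\prec(n^{-1/2-c}).$$
Insert (5.7), and note that $\hat\omega\mu/\hat\mu=\omega+O_\prec(n^{-c})$ and $E[A\hat\psi]=1+O_\prec(n^{-c})$.

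- By (5.12) and Bessel's inequality, the first two terms and $R_{\hat\psi}$ give $\alpha_0\langle\omega,\varphi_l\rangle+\langle d,\varphi_l\rangle$, with an error $O_\prec(n^{-c}r)$ in $\ell_2$.
- The term $F_{\hat\psi}$ gives $O_\prec(n^{-1/2-c})$ for each $l$, hence $O_\prec(n^{-c}\delta)$ in $\ell_2$ over $l\le N_1$.
- If $k\ge1$, the third term obeys the same bound, by (5.8) and $\alpha_1\prec n^{-c}$. If $k=0$, its sup norm is $O_\prec(n^{-c}\delta)$, by (3.1) and (5.9).

It remains to remove $\alpha_0\langle\omega,\varphi_l\rangle$. In (V) this term vanishes for $l\ge2$, and $\hat\theta_1=\theta_1=0$.

In (M), the periodic extension of $\sigma|_D$ has $L_2$ modulus of continuity $O(t^{\beta\wedge1/2})$. Hence $\sum_{l>N_0}\langle\sigma,\varphi_l\rangle^2\le Cn^{-c}$, and $\alpha_0\prec r$ disposes of the indices $l>N_0$. The indices $l\le N_0$ are covered by (5.5). For all replaced coefficients we set $\xi_l=0$. □

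#### 5.2.5. Conclusion

By Lemma 5, the next pilot has error $O_\prec(\delta+n^{-c}r)$. The same $c$ serves at every step, so finitely many steps bring $r$ down to $\delta$. In the last step, $n'\sim n$ and $|b|_{\ell_2}\prec n^{-c}\delta$.

Write $N=N(\hat V)$ and $w_l=(1-(\lambda_l/N)^s)_+$. These weights are determined by the earlier blocks. On an overwhelming event they vanish for $l>N_1$, and $N\sim N(V')$. The squared bias satisfies
$$\sum_l(1-w_l)^2\theta_l^2\le Q(\pi N)^{-2s}.$$
Since $w_{2j}=w_{2j+1}$ and $\varphi_{2j}^2+\varphi_{2j+1}^2=2$, (5.13) bounds the conditional mean of $\sum_lw_l^2\xi_l^2$ by
$$(1+o(1))\frac{V'}n\sum_lw_l^2=(1+o(1))\frac{V'N}{n}\,\frac{2s^2}{(s+1)(2s+1)}.$$
By (2.2), the two bounds add up to $(1+o(1))C_*(V'/n)^{2q}$.

The vector $b$ and the exceptional events contribute $o(\delta^2)$, and $\Pi$ does not increase the loss. Since $V'\le(1+\epsilon)V$ by (5.10), the upper bound follows.

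For the limit, apply Theorem 1 at $m_0=\tau_0=0$ and shrink $\mathcal U$. The quantity $V$ is continuous there by Lemma 1.

Finally, suppose that $g$ is known and the target is $\tau$. Omit the rescaling of Section 3.1, project on $W$, take $\hat\psi=\psi_g$, and keep $\hat\theta_1$ from (3.4). Then $\alpha_0=\dots=\alpha_k=0$, and the same proof applies. □

### 5.3. Proof of Theorem 3

*Candidates.* Enumerate all configurations $(s',Q',M',\beta',s'',\mathcal V)$ with positive rational numerical entries, $s'>1/2$, and $\beta'$ non-critical for $s'$. Reserve two short blocks at the end of the sample.

For each of the first $\lfloor\log n\rfloor$ configurations, run the procedure for (M) with parameters $(s',Q',M',\beta',\mathcal V)$ on the remaining data, using the last step only. For each integer $1\le N\le n$, form
$$\sum_{l\le N_1}\big(1-(\lambda_l/N)^{s''}\big)_+\hat\theta_l\varphi_l,$$
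truncated at $\pm\log n$. These are the candidates.

*Selection.* On the first reserved block, compute a histogram $\mu^\circ$ of mesh $n^{-1/3}$, so that $\|\mu^\circ-\mu\|_\infty\prec n^{-1/3}$. On the second, let $\hat m^*_n$ be the candidate $F$ that minimizes
$$\mathcal C(F)=\mathrm{Av}\,[1_D(X)(Y-F(X))^2/\mu^\circ(X)].$$
By Lemmas 1 and 3, simultaneously for all candidates,
$$\mathcal C(F)-\mathcal C(m)=\|F-m\|^2\big(1+O_\prec(n^{-1/3})\big)+O_\prec\big(n^{-1/2}\|F-m\|+n^{-1}\big).$$
Since $q<1/2$, on an overwhelming event
$$\|\hat m_n^*-m\|^2\le(1+o(1))\min_F\|F-m\|^2+o(\delta^2). \tag{5.14}$$
Outside this event the loss is $O(\log^2n)$.

*A good candidate.* Fix the true class and $\epsilon>0$, and choose $\mathcal V$ as in (5.10). Choose a rational $\beta'<\beta$ that is non-critical and has the same order $k$. Take $Q'\ge Q$ and $M'$ large, and let $s'<s$ be rational and close to $s$. The class with these parameters contains $\Sigma$ and still has order $k$.

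Lemma 5 gives $|b|_{\ell_2}\prec n^{-c-s'/(2s'+1)}$, and $c$ stays bounded away from zero as $s'\uparrow s$. So we can fix $s'$ such that $|b|_{\ell_2}\prec n^{-c/2}\delta$.

Choose a rational $s''\ge s$ close to $s$, and take $N=\lceil N(V')\rceil$, computed from the true $s$ and $Q$. The squared bias is still at most $Q(\pi N)^{-2s}$. The variance factor $\int_0^1(1-x^{s''})^2dx$ is as close as we wish to its value at $s$. As in Section 5.2.5, this candidate has risk at most $(1+2\epsilon+o(1))C_*(V/n)^{2q}$, uniformly over the class.

Its configuration is among the first $\lfloor\log n\rfloor$ for large $n$. Thus (5.14) gives $\limsup R_n(\hat m_n^*)\le C_*$. Theorem 2 gives the reverse inequality. □

### 5.4. Proof of Proposition 1

(i) Taking $\psi(y)=y$ in (2.1) gives $E[\varepsilon S^*]=1$. Hence $I_k\ge1$ by the Cauchy–Schwarz inequality. If $g$ is symmetric, then $S$ is odd and all the $S_j$ are even, so $I_k=I_0$.

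Let $g=e^{-U}$ with $U$ of degree $2p$. Then $S=U'$, and $S_j$ is a polynomial of degree exactly $2pj$. The sequence $(I_k)$ is non-increasing. Suppose that it is constant from some $k$ on. Then $S^*=\sum_ir_iy^i$ is orthogonal to 1 and to every $S_j$, that is,
$$\sum_ir_i\,i^j\,E\varepsilon^i=0\qquad\text{for all }j\ge0.$$
By the Vandermonde determinant, $r_iE\varepsilon^i=0$ for each $i$. So $S^*$ contains no even power. Comparing degrees forces $a_1=\dots=a_k=0$. Hence $U'=S^*$ is odd and $U$ is even.

(ii) For the Gaussian law, $S_1=y$ and $S=S_2=y^2-1$, which gives the stated values. Conversely, suppose that $I_k=0$. Taking $\psi=e^{ity}$ in (2.1) shows that the characteristic function $\hat g$ satisfies
$$t\hat g'(t)=-\sum_{j=1}^ka_j(it)^j\hat g(t).$$
Thus $\hat g$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a characteristic function is Gaussian.

(iii) The numbers $I_k$ are invariant under scaling, so take the standard logistic law. Then $x=\tanh(\varepsilon/2)$ is uniform on $(-1,1)$. As functions of $x$,
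$$S=2x\operatorname{artanh}x-1,\qquad S_1=x,\qquad S_{j+1}=xS_j-\tfrac12(1-x^2)S_j'.$$
So $S_j$ is a centred polynomial of degree $j$, and $S_1,\dots,S_k$ span the same space as the Legendre polynomials $P_1,\dots,P_k$.

Legendre's equation and an integration by parts give $\operatorname{artanh}x=\sum_{j\text{ odd}}\frac{2j+1}{j(j+1)}P_j$. Using $(2j+1)xP_j=(j+1)P_{j+1}+jP_{j-1}$, we obtain
$$S=\sum_{j\ge2,\ j\text{ even}}\frac{2(2j+1)}{(j-1)(j+2)}P_j.$$
Since $EP_j^2=1/(2j+1)$, the formula follows. □
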